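# Generalized Maximum Entropy for Supervised Classification at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy compatible with the true expectations of $m$ features is the risk a classifier could guarantee if those expectations were known. Mazuelas, Shen, and Pérez showed that this value can be approached from $n$ samples at rate $n^{-1/2}$, with a factor that grows with the range of the features and the norm of the optimal parameters. This paper determines the rate achievable with no condition on either quantity. For log-loss with $K$ labels, it is $\Theta(m\log K/n)$. For a general loss, it lies between $\omega(m/n)$ and $\omega(m/n)\log K$ up to universal constants, where $\omega$ is a modulus of smoothness of the entropy. We also give high-probability guarantees and the optimal exponent for every $\alpha$-loss.

## I. Introduction

Generalized maximum entropy turns knowledge of a few expectations into a decision with guaranteed expected loss [2]. Mazuelas, Shen, and Pérez [1] developed this principle for classification, where it produces minimax risk classifiers (MRCs). Their target is the *smallest maximum entropy* $H^*$, obtained from the exact expectations of a feature mapping with $m$ components. Their generalization theorem [1, Thm. 4] gives an MRC $\mathrm h$ that satisfies, with probability at least $1-\delta$,

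$$R_\ell(\mathrm h)\le H^*+r\,\|\boldsymbol\mu^*\|_1\sqrt{\frac{2\log(2m/\delta)}{n}}. \tag{1}$$

Here $r$ is the largest range of a feature and $\boldsymbol\mu^*$ is the optimal dual parameter. The product $r\|\boldsymbol\mu^*\|_1$ can be arbitrarily large for fixed $m$. For log-loss, $\boldsymbol\mu^*$ need not even exist.

Later work extended the guarantees for 0-1-loss [3] and made learning with $\alpha$-losses scalable [4]. For log-loss, faster rates follow from improper logistic regression, because $H^*$ is at least the best logistic risk. The bounds in [5]–[7] still depend on norms. The best norm-free bound we know is that of Qian, Rakhlin, and Zhivotovskiy [8], which is $O(m\log n/n)$ in expectation for two labels. Its factor $\log n$ cannot be removed by competing with logistic regression (Section IV-C).

This paper removes that factor by using the constraints of the maximum entropy dual problem, and then treats general losses. Our contributions are the following.

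- For every $\eta$-mixable loss, we construct a rule whose expected risk exceeds $H^*$ by $O(m\log K/(\eta n))$, for all features and distributions. The same rule satisfies an exponential deviation bound.
- For log-loss, we prove a matching lower bound, jointly in $m$, $n$, and $K$.
- For general losses, we determine the optimal excess risk within a factor $O(\log K)$, and so within universal constants for two labels.
- For $\alpha$-losses and fixed $K$, we obtain the rates $(m/n)^\alpha$ for $\alpha<1$, $m/n$ for $1\le\alpha<\infty$, and $\sqrt{m/n}$ for $\alpha=\infty$.

*Notation:* $\Delta(\mathcal Y)$ is the set of distributions on $\mathcal Y$; $\preceq$ is componentwise inequality; $\mathbb I$ is an indicator; $S$ is Shannon entropy and $D$ is relative entropy, both in nats; $Pf$ is the expectation of $f$ under the true distribution $\mathrm p^*$; $C$ is a universal constant that may change between occurrences.

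## II. Theoretical framework

This section describes the target $H^*$ and two ways of measuring the curvature of a loss.

### A. The smallest maximum entropy

As in [1], the instance set $\mathcal X$ is finite and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. No bound depends on $|\mathcal X|$. The training samples are independent draws from $\mathrm p^*$ on $\mathcal Z=\mathcal X\times\mathcal Y$.

A rule $\mathrm h$ has loss $\ell(\mathrm h,(x,y))=L(\mathrm h(\cdot|x),y)$ and risk $R_\ell(\mathrm h)=P\ell(\mathrm h,\cdot)$. The score $L:\Delta(\mathcal Y)\times\mathcal Y\to(-\infty,\infty]$ is convex and lower semicontinuous in its first argument. We assume it is finite for predictions with full support, as in the examples of [1]. The associated entropies are

$$H(\mathrm q)=\min_{\mathrm q'}\sum_y\mathrm q(y)L(\mathrm q',y),\qquad H_\ell(\mathrm p)=\sum_x\mathrm p(x)H(\mathrm p(\cdot|x)).$$

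The function $H$ is bounded and concave. We exclude the trivial case of affine $H$, in which one prediction is optimal for all labels.

For a feature mapping $\Phi:\mathcal Z\to\mathbb R^m$, let

$$H_\ell(\mathcal U^{\boldsymbol\tau})=\max\{H_\ell(\mathrm p):\mathbb E_{\mathrm p}\Phi=\boldsymbol\tau\},\qquad H^*=H_\ell(\mathcal U^{P\Phi}).$$

Let $\mathcal M$ be the set of $\mathbf c\in\mathbb R^K$ with $\mathbf c\succeq L(\mathrm q,\cdot)$ for some $\mathrm q$. It is closed, convex, and closed upwards. Mixing an optimal prediction with a little of the uniform distribution shows that $\inf_{\mathbf c\in\mathcal M}\mathrm q^{\mathsf T}\mathbf c=H(\mathrm q)$. By separation,

$$\mathbf c\in\mathcal M\iff \mathrm q^{\mathsf T}\mathbf c\ge H(\mathrm q)\ \text{ for all }\mathrm q\in\Delta(\mathcal Y). \tag{2}$$

Let $\mathcal F$ consist of the affine combinations $f$ of the features such that $f(x,\cdot)\in\mathcal M$ for all $x$. The map $\boldsymbol\tau\mapsto H_\ell(\mathcal U^{\boldsymbol\tau})$ is concave and upper semicontinuous, so it is the infimum of its affine majorants. With (2), this gives the duality of [1, Thm. 2] in a form that needs no dual solution:

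$$H^*=\inf_{f\in\mathcal F}Pf. \tag{3}$$

**Definition 1.** The *optimal excess risk* is

$$\mathcal E_\ell(m,n)=\sup_{\mathcal X,\Phi}\ \inf_{\hat{\mathrm h}}\ \sup_{\mathrm p^*}\ \big\{\mathbb E R_\ell(\hat{\mathrm h})-H^*\big\},$$

where $\hat{\mathrm h}$ ranges over all methods of learning a rule from $n$ samples.

### B. Mixability and the modulus of an entropy

For $\eta>0$, let $\mathcal G$ be the convex hull of

$$\{\mathbf g\in\mathbb R^K:\ \mathbf 0\preceq\mathbf g\preceq e^{-\eta L(\mathrm q,\cdot)}\text{ for some }\mathrm q\}.$$

It is compact and closed downwards in $[0,\infty)^K$.

**Definition 2.** The loss is *$(\eta,\kappa)$-mixable* if for every positive $\mathbf g\in\mathcal G$ there is a $\mathrm q$ with $L(\mathrm q,y)\le-\eta^{-1}\log g(y)+\kappa$ for all $y$.

The case $\kappa=0$ is Vovk's mixability [9]. Log-loss is $(1,0)$-mixable, and its $\mathcal G$ is the set of subprobability vectors.

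**Definition 3.** Write $J_F(\mathrm q,\mathrm q')=F(\frac{\mathrm q+\mathrm q'}2)-\frac12F(\mathrm q)-\frac12F(\mathrm q')$, so that $J_S$ is the Jensen–Shannon divergence. The *modulus* of $H$ is

$$\omega(\varepsilon)=\sup\{J_H(\mathrm q,\mathrm q'):J_S(\mathrm q,\mathrm q')\le\varepsilon\}.$$

Van Erven, Reid, and Williamson [10] characterize exact mixability by comparing the curvatures of $H$ and $S$. The next result makes that comparison at a finite scale.

**Proposition 1.** For $\varepsilon>0$ and $\lambda\ge1$, we have $0<\omega(\lambda\varepsilon)\le9\lambda\,\omega(\varepsilon)$. In addition, the loss is $(\eta,\kappa)$-mixable with

$$\eta=\frac{\varepsilon}{9\,\omega(\varepsilon)},\qquad \kappa=2\,\omega(\varepsilon)\log_2(2K).$$

*Proof:* See Appendix A.

## III. Learning with norm-free performance guarantees

Fix an $(\eta,\kappa)$-mixable loss, and set

$$d=m+2,\qquad \Lambda=\log(4K),\qquad B=\log(4nK).$$

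Note that $B\ge\Lambda>2$.

### A. Completion of weight functions

A *weight function* is a map $g:\mathcal Z\to[0,\infty)$ with $g(x,\cdot)\in\mathcal G$ for all $x$. Each $f\in\mathcal F$ gives a weight function $e^{-\eta f}$. The *completion* of $g$ is

$$\Gamma g(x,y)=g(x,y)+\frac1K\max\{s\ge0:\ g(x,\cdot)+s\,\mathbf e_y\in\mathcal G\}.$$

For log-loss, completion spreads the unused probability equally among the labels. The implementation in [1] instead distributes it proportionally.

**Lemma 1.** $\Gamma g$ is a weight function with $\Gamma g\ge g$. Moreover, $\Gamma g\ge g'/K$ for every weight function $g'\ge g$.

*Proof:* $\Gamma g(x,\cdot)$ is an average of $K$ points of $\mathcal G$. Since $\mathcal G$ is closed downwards, the maximum in its definition is at least $g'(x,y)-g(x,y)$. ∎

Let $g_0$ be the completion of the zero function. By Lemma 1, every weight function is at most $Kg_0$. In particular, $g_0$ is positive.

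### B. The learning algorithm

A *stage of size $k$* receives a weight function $g\ge g_0/n$. It uses fresh samples $z_1,\dots,z_{2k}$ and $z'_1,\dots,z'_N$, where $N=16k$.

Let $\mathcal V$ be the span of the functions $1$, $\log g$, and the features, so that $\dim\mathcal V\le d$. The admissible corrections are

$$\mathcal C=\{u\in\mathcal V:\ ge^{-4u}\text{ is a weight function}\}.$$

This set is convex, because geometric means do not exceed arithmetic means. It contains every nonnegative $u\in\mathcal V$, so it contains $0$ and has nonempty interior.

For $A\subseteq\{1,\dots,2k\}$, let $\mathcal Z_A$ be the set of $z$ at which the value of every $u\in\mathcal V$ is determined by $(u(z_i))_{i\in A}$. Let $\mathcal V_A$ and $\mathcal C_A$ be the restrictions of $\mathcal V$ and $\mathcal C$ to $\mathcal Z_A$. Let $\rho_A$ be the distribution on $\mathcal C_A$ with Lebesgue density proportional to $e^{-W_A}$, where

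$$W_A(u)=\frac1\Lambda\sum_{i\in A}\big(u(z_i)+u(z_i)^2\big).$$

This distribution is well defined: $\mathcal C_A$ has nonempty interior in $\mathcal V_A$, and $W_A$ has positive definite Hessian there. For $A=\emptyset$, it is a point mass.

We extend each $u\in\mathcal C_A$ by $+\infty$ outside $\mathcal Z_A$, so that $ge^{-4u}$ remains a weight function. Define

$$r_u=\frac12\Big(1+\frac{\Gamma(ge^{-4u})}{g}\Big)\in\Big[\frac12,\ nK\Big].$$

The stage has three steps.

1. Form a prior $\pi$ on triples $(t,A,u)$: take $t$ uniform in $\{k,\dots,2k-1\}$, then $A$ uniform among the subsets of $\{1,\dots,t\}$, and then $u\sim\rho_A$.
2. For $s=1,\dots,N$, compute
$$\hat r_s(z)=\frac{\int r_u(z)\prod_{j<s}r_u(z'_j)\,d\pi}{\int\prod_{j<s}r_u(z'_j)\,d\pi}.$$
3. Return
$$g^+=\Big(1-\frac1n\Big)\frac gN\sum_{s=1}^N\frac{1+\hat r_s}2+\frac{g_0}n.$$

The output is a mixture of weight functions and is at least $g_0/n$, so it is a valid input for another stage.

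**Algorithm 1.** Let $k_i=\lfloor(n/288)(15/16)^i\rfloor$, and let $M$ be the number of $i\ge0$ with $k_i\ge1$. Starting from $g_0$, run stages of sizes $k_{M-1},\dots,k_0$ to obtain $\hat g$. Return a rule $\hat{\mathrm h}$ with $\ell(\hat{\mathrm h},\cdot)\le-\eta^{-1}\log\hat g+\kappa$.

The algorithm uses $18\sum_ik_i\le n$ samples.

### C. Performance guarantees

**Theorem 1.** Let the loss be $(\eta,\kappa)$-mixable. For every $m,n\ge1$, every feature mapping, and every $\mathrm p^*$, Algorithm 1 satisfies

$$\mathbb E R_\ell(\hat{\mathrm h})\le H^*+\kappa+C\,\frac{m\log K}{\eta n}. \tag{4}$$

In addition, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R_\ell(\hat{\mathrm h})\le H^*+\kappa+C\,\frac{m\log K+\log(nK)\log(1/\delta)}{\eta n}. \tag{5}$$

*Proof:* See Appendix B.

**Remark 1.** Each stage removes a constant fraction of the excess risk. To show this, we consider the midpoint of the ideal correction and a random correction. The random correction may be arbitrarily poor on rare examples. However, Lemma 1 keeps the completed midpoint above $1/(2K)$ times the ideal weight function at *every* example. Rare examples therefore cost $O(\log K)$ each, where uniform smoothing would charge $\log(nK)$.

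**Remark 2.** The $\log n$ in the deviation term of (5) is necessary for a rule that serves all confidence levels. Take log-loss, one instance, two labels, and $\Phi=\mathbb I\{y=1\}$. A rule satisfying (4) gives label 2 probability at most $C/n$ after observing only label 1. Under uniform labels, that sample has probability $2^{-n}$ and causes excess risk at least $\frac12\log(n/C)-\log2$. See [15] for a detailed study of this phenomenon.

## IV. Optimal rates for general entropies

This section combines Theorem 1 with Proposition 1 and proves the corresponding lower bounds.

### A. General classification losses

**Theorem 2.** For every loss in Section II, every $m\ge2$, and every $n\ge1$,

$$\frac1{576}\,\omega\Big(\frac mn\Big)\ \le\ \mathcal E_\ell(m,n)\ \le\ C\,\omega\Big(\frac mn\Big)\log K.$$

The rule that gives the upper bound also satisfies, with probability at least $1-\delta$,

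$$R_\ell(\hat{\mathrm h})\le H^*+C\,\omega\Big(\frac mn\Big)\Big(\log K+\frac{\log(nK)\log(1/\delta)}m\Big).$$

*Proof:* See Appendix C.

### B. Log-entropy and $\alpha$-entropies

For log-loss, $\omega(\varepsilon)\le\varepsilon$. The next result therefore shows that the factor $\log K$ in Theorem 2 cannot be reduced in general.

**Theorem 3.** For log-loss and $4\le m\le n$,

$$\frac{m\log K}{24\,n}\le\mathcal E_{\log}(m,n)\le C\,\frac{m\log K}n.$$

*Proof:* The upper bound is (4). For the lower bound, let $t=\lfloor(m-1)/3\rfloor\ge m/6$ and $\mathcal X=\{0,\dots,t\}$. Draw $\boldsymbol\theta$ uniformly from $\mathcal Y^t$. Let $\mathrm p^*$ put mass $1/(2n)$ on each $(j,\theta_j)$ and the remaining mass on $(0,1)$.

Use the feature $\mathbb I\{x=0,y\ne1\}$ and the features $\mathbb I\{x=j\}y^i$ for $1\le j\le t$ and $i=0,1,2$, padded with zeros. Their expectations force a deterministic label at each instance, so $H^*=0$.

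Instance $j\ge1$ is absent from the sample with probability at least $1/2$. In that case $\theta_j$ remains uniform, and the expected loss at $j$ is at least $\log K$. The expected risk is thus at least $t\log K/(4n)$. ∎

The $\alpha$-loss has score $\beta(1-\mathrm q(y)^{1/\beta})$, where $\beta=\alpha/(\alpha-1)$. Its limits at $\alpha=1$ and $\alpha=\infty$ are log-loss and 0-1-loss.

**Corollary 1.** For $2\le m\le n$, the following rates hold up to factors that depend only on $\alpha$ and $K$.

| Loss | $\mathcal E_\ell(m,n)$ |
|---|---|
| $\alpha$-loss, $0<\alpha<1$ | $(m/n)^\alpha$ |
| log-loss and $\alpha$-loss, $1<\alpha<\infty$ | $m/n$ |
| 0-1-loss | $\sqrt{m/n}$ |

*Proof:* See Appendix D.

In particular, for $\alpha<1/2$ no method attains the exponent in (1) uniformly over features and distributions.

### C. Relationship with existing techniques

Theorem 3 does not follow from any bound on the excess over the best logistic risk, as a standard singleton construction shows. Let $x$ be uniform on $2n$ points of a circle, and let $\Phi=\mathbb I\{y=1\}(1,x)$. Let the label be 1 at one uniformly chosen point and 2 elsewhere. The labels are linearly separable, so the infimum of the logistic risk is zero.

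With probability at least $1/2$, the special point is unobserved. It is then uniform among at least $n$ candidates, so every method has expected risk at least $\log n/(4n)$. Thus $\log n$ is unavoidable for the logistic target, whereas Theorem 3 removes it for $H^*$.

Several ingredients of our proof come from earlier work. Averaging Bayesian predictions is the progressive mixture method [11]. Shrinking a convex set towards a comparator is the volume argument for universal portfolios [12]. The leverage factor in Lemma 2 is that of Forster and Warmuth [13]. The conversion of a leave-one-out bound by forward and reverse martingales follows Aden-Ali et al. [14]. The use of midpoints to offset variance follows [7]. Our additions are the use of completion and the contraction it makes possible.

## V. Discussion

The results concern statistical accuracy. Algorithm 1 returns a mixture rather than the solution of one maximum entropy problem, and it uses individual samples rather than only feature averages. We do not claim that it is computationally efficient, and its constants have not been optimized.

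When $m$ is very large and $r\|\boldsymbol\mu^*\|_1$ is small, (1) can be better than (5). The two guarantees can be combined. Learn the MRC $\mathrm h$ and the rule $\hat{\mathrm h}$ on half of the samples. Then run Algorithm 1 on the other half with the two features $\ell(\mathrm h,\cdot)$ and $\ell(\hat{\mathrm h},\cdot)$. By (3), the new target is at most $\min\{R_\ell(\mathrm h),R_\ell(\hat{\mathrm h})\}$, and Theorems 1 and 2 apply with $m=2$.

## VI. Conclusion

The smallest maximum entropy can be approached without bounds on features or parameters. For a fixed number of labels, the optimal rate is the modulus of the entropy at scale $m/n$. For log-loss, the rate $m\log K/n$ is optimal in all three quantities.

## Appendix A: Proof of Proposition 1

For $\mathrm q,\mathrm q'$, let $\bar{\mathrm q}=(\mathrm q+\mathrm q')/2$ and $t=(\mathrm q-\mathrm q')/(\mathrm q+\mathrm q')$ componentwise, with $0/0=0$. Put $T=\sum_y\bar{\mathrm q}(y)t(y)^2$. The expansion $J_S=\sum_y\bar{\mathrm q}(y)\sum_{j\ge1}\frac{t(y)^{2j}}{2j(2j-1)}$ gives Topsøe's inequalities [16]:

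$$T/2\le J_S\le T\log2. \tag{6}$$

With $\mathrm q_s=(1-s)\mathrm q+s\mathrm q'$, every function $F$ satisfies

$$J_F(\mathrm q_0,\mathrm q_1)=J_F(\mathrm q_0,\mathrm q_{1/2})+2J_F(\mathrm q_{1/4},\mathrm q_{3/4})+J_F(\mathrm q_{1/2},\mathrm q_1).$$

This splits a pair into four children, counting the middle one twice. Each child has at least $1/6$ of its parent's $T$, because the difference is halved and the midpoint grows by a factor of at most $3/2$. By (6), each child has at least $1/9$ of its parent's $J_S$, and therefore at most $2/3$ of it.

If $J_S>\varepsilon$, split recursively every pair whose $J_S$ exceeds $\varepsilon$. The process terminates, and all final pairs have $J_S\in(\varepsilon/9,\varepsilon]$. There are at most $9J_S/\varepsilon$ of them. Hence every pair satisfies

$$J_H\le\omega(\varepsilon)\max\{1,9J_S/\varepsilon\}. \tag{7}$$

Since $H$ is not affine, some $J_H$ is positive. The first claim follows.

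Let $F=H-S/\eta$. By (7), $J_F\le\omega(\varepsilon)$. We now use the classical argument for approximately convex functions [17]. Let $\Omega<\infty$ be the supremum of $F(\mathrm q_s)-(1-s)F(\mathrm q_0)-sF(\mathrm q_1)$ over all pairs and $s\in[0,1]$.

For $s\le1/2$, the point $\mathrm q_s$ is the midpoint of $\mathrm q_0$ and $\mathrm q_{2s}$. By symmetry in $s$, this gives $\Omega\le\omega(\varepsilon)+\Omega/2$, so $\Omega\le2\omega(\varepsilon)$. Combining $K+1$ points along a binary tree of depth at most $\log_2(2K)$ yields

$$F\Big(\sum_{j=1}^{K+1}w_j\mathrm p_j\Big)\le\sum_{j=1}^{K+1}w_jF(\mathrm p_j)+\kappa \tag{8}$$

for every convex combination.

Let $\mathbf g\in\mathcal G$ be positive. By Carathéodory's theorem, $\mathbf g\preceq\mathbf g'=\sum_{j=1}^{K+1}\nu_je^{-\eta L(\mathrm q_j,\cdot)}$ for some predictions $\mathrm q_j$ and some probability vector $\boldsymbol\nu$. Given $\mathrm q$, define a joint distribution by

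$$w_j\mathrm p_j(y)=\mathrm q(y)\,\nu_je^{-\eta L(\mathrm q_j,y)}/g'(y).$$

Its label marginal is $\mathrm q$, and

$$\eta\sum_jw_jH(\mathrm p_j)\le\eta\sum_{j,y}w_j\mathrm p_j(y)L(\mathrm q_j,y)=-\mathrm q^{\mathsf T}\log\mathbf g'-S(\mathrm q)+\sum_jw_jS(\mathrm p_j)-D(\mathbf w\|\boldsymbol\nu).$$

With (8), this gives $H(\mathrm q)\le-\eta^{-1}\mathrm q^{\mathsf T}\log\mathbf g+\kappa$ for all $\mathrm q$. Now apply (2). ∎

## Appendix B: Proof of Theorem 1

### A. Preliminaries

Following [18], write $X\trianglelefteq_\sigma X'$ if $\mathbb Ee^{(X-X')/\sigma}\le1$. This implies $\mathbb EX\le\mathbb EX'$. It also implies $X\le X'+\sigma\log(1/\delta)$ with probability at least $1-\delta$. By convexity, the scale $\sigma$ can be increased, and such relations can be added by adding their scales. No independence is needed.

If $X_s$ is an adapted sequence with $|X_s|\le\sigma$, then

$$\sum_sX_s\ \trianglelefteq_\sigma\ \sum_s\mathbb E\big[X_s+X_s^2/\sigma\mid\text{past}\big], \tag{9}$$

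because $e^x\le1+x+x^2$ for $|x|\le1$.

Let $\varphi(s)=\log\cosh s$ and

$$\Psi(s)=-\log\frac{1+e^{-s}}2=\frac s2-\varphi\Big(\frac s2\Big).$$

We use the elementary inequalities $|\Psi(s)|\le|s|$ and

$$\tfrac25\min\{s^2,|s|\}\le\varphi(s)\le\min\{s^2/2,|s|\},\qquad\varphi(s+s')\le2\varphi(s)+2\varphi(s'). \tag{10}$$

The last one follows from convexity and $\cosh2s\le\cosh^4s$. The first implies

$$\frac{v^2}{20B}\le\frac12\varphi\Big(\frac s2\Big)\qquad\text{whenever }|v|\le\min\{|s|,B\}. \tag{11}$$

Until Lemma 5 is proved, we consider one stage and condition on its input $g$.

### B. Properties of the prior

**Lemma 2.** Let $w_A=\mathbb E_{\rho_A}W_A$.

(a) $-|A|/(4\Lambda)\le w_A\le d$.

(b) For $u_0\in\mathcal C_A$ and $u'\sim\rho_A$, the law of $(u_0+u')/2$ has relative entropy at most $d+\frac12W_A(u_0)-\frac12w_A$ with respect to $\rho_A$.

(c) $\displaystyle\sum_{i\in A}\mathbb E_{\rho_{A\setminus\{i\}}}\min\{u(z_i)+u(z_i)^2,\,2\Lambda\}\le\Lambda(w_A+5d)$.

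*Proof:* Let $Q_s$ be the law of $su_0+(1-s)u'$ for $0<s<1$. A change of variables and the convexity of $W_A$ give

$$0\le D(Q_s\|\rho_A)\le-d\log(1-s)+s\big(W_A(u_0)-w_A\big).$$

Taking $s=1/2$ proves (b). Taking $u_0=0$ and $s\downarrow0$ proves $w_A\le d$. The other half of (a) follows from $u+u^2\ge-1/4$.

For (c), choose coordinates on $\mathcal V_A$, and let $\mathbf v_i$ represent evaluation at $z_i$. The matrix $\boldsymbol\Sigma=\sum_{i\in A}\mathbf v_i\mathbf v_i^{\mathsf T}$ is positive definite. The leverages $\theta_i=\mathbf v_i^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf v_i$ lie in $[0,1]$ and sum to at most $d$. Writing $u_i=u(z_i)$, it suffices to show

$$\mathbb E_{\rho_{A\setminus\{i\}}}\min\{u_i+u_i^2,2\Lambda\}\le\mathbb E_{\rho_A}(u_i+u_i^2)+5\Lambda\theta_i. \tag{12}$$

If $\theta_i=1$, this holds because $2\Lambda\le5\Lambda-1/4$.

If $\theta_i<1$, the other vectors span the whole space, so $\mathcal Z_{A\setminus\{i\}}=\mathcal Z_A$. For $s\in[0,1]$, let $G(s)$ be the mean of $(u_i+\frac12)^2$ under the density on $\mathcal C_A$ proportional to

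$$\exp\{-W_{A\setminus\{i\}}(u)-s(u_i+\tfrac12)^2/\Lambda\}.$$

We apply the Brascamp–Lieb inequality [19]: if a density is proportional to $e^{-W}$ on a convex set and $W$ has constant positive definite Hessian $\mathbf M$, then $\operatorname{Var}F\le\mathbb E[\nabla F^{\mathsf T}\mathbf M^{-1}\nabla F]$ for every polynomial $F$. Here $\mathbf M=\frac2\Lambda(\boldsymbol\Sigma-(1-s)\mathbf v_i\mathbf v_i^{\mathsf T})$, so

$$G'(s)=-\frac1\Lambda\operatorname{Var}_s\big[(u_i+\tfrac12)^2\big]\ge-\frac{2\theta_i}{1-(1-s)\theta_i}\,G(s).$$

Integration gives $\lambda G(0)\le G(1)$ with $\lambda=(1-\theta_i)^2$. The left side of (12) is therefore at most

$$\lambda\big(G(0)-\tfrac14\big)+2(1-\lambda)\Lambda\le G(1)-\tfrac14+(1-\lambda)\big(2\Lambda+\tfrac14\big).$$

Since $1-\lambda\le2\theta_i$, inequality (12) follows. ∎

### C. A comparison distribution

Fix $f\in\mathcal F$, and define

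$$\gamma(g)=-P\log g-\eta Pf,\qquad u^*=\tfrac14(\eta f+\log g),\qquad\mathcal I=\{z:|u^*(z)|\le\Lambda\}.$$

Then $u^*\in\mathcal C$ and $Pu^*=-\gamma(g)/4$.

Define a distribution $Q$ on triples $(t,A,u)$, used only in the analysis. Take $t$ as under $\pi$, and take $A$ uniform among the subsets of $\{i\le t:z_i\in\mathcal I\}$. Then draw $u'\sim\rho_A$ and set $u=(u^*+u')/2\in\mathcal C_A$.

Let $\xi_u=-\log r_u$, so that $|\xi_u|\le B$. Let $\chi(s)=\min\{s+s^2/4,\Lambda\}$, with $\chi(\infty)=\Lambda$.

**Lemma 3.** For $u=(u^*+u')/2$, the following holds at every point of $\mathcal Z$:

$$\xi_u+\frac{\xi_u^2}{20B}\le u^*-\frac14\varphi(u^*)+\mathbb I_{\mathcal I}\,\chi(u').$$

*Proof:* Let $a=-\log(\Gamma(ge^{-4u})/g)$, so that $\xi_u=\Psi(a)$. The function $ge^{-4u}$ is bounded above by the weight function $\frac12(ge^{-4u^*}+ge^{-4u'})$. Lemma 1 gives

$$a\le2u^*+2u',\qquad a\le4u^*+\log(2K). \tag{13}$$

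Call the left side of the claim $\tilde\xi$. By (11), $\tilde\xi\le a/2-\frac12\varphi(a/2)$. Also $\tilde\xi\le1$, since $-B\le\xi_u\le\log2$. The second part of (13) then gives

$$\tilde\xi\le\min\{1,\,2u^*+\Lambda/2\}\le u^*-|u^*|+\Lambda/2.$$

This proves the claim outside $\mathcal I$, and also wherever $\chi(u')=\Lambda$.

At the remaining points $u'$ is finite. The function $s-\frac12\varphi(s)$ is increasing, so (10) and the first part of (13) give

$$\tilde\xi\le u^*+u'-\tfrac12\varphi(u^*+u')\le u^*-\tfrac14\varphi(u^*)+u'+\tfrac14u'^2.\qquad∎$$

**Lemma 4.** With respect to the samples $z_1,\dots,z_{2k}$,

$$N\,\mathbb E_QP[\mathbb I_{\mathcal I}\chi(u')]-\tfrac12\mathbb E_Qw_A\ \trianglelefteq_{512\Lambda}\ 224\Lambda d.$$

*Proof:* Attach independent fair bits $b_i$ to the samples, and let $A_t=\{i\le t:b_i=1,\ z_i\in\mathcal I\}$. For $k\le t<2k$, define

$$\psi_t=\frac{\mathbb I\{t+1\in A_{t+1}\}}{8\Lambda}\,\mathbb E_{\rho_{A_t}}\chi(u(z_{t+1})),\qquad U_t=\mathbb E_{\rho_{A_t}}P[\mathbb I_{\mathcal I}\chi(u)].$$

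We have $|\psi_t|\le1/8$. Given the first $t$ pairs $(z_i,b_i)$, the mean of $\psi_t$ is $U_t/(16\Lambda)$. Since $1-x\le e^{-x}$,

$$\mathbb E\prod_{t=k}^{2k-1}(1-\psi_t)\,e^{U_t/(16\Lambda)}\le1. \tag{14}$$

Considering $|s|\le4$ and $|s|>4$ separately shows that $\chi(s)^2\le2\Lambda s^2$. Hence $\chi(s)+\chi(s)^2/(4\Lambda)\le\min\{s+s^2,2\Lambda\}$. By Jensen's inequality,

$$\frac1{1-\psi_t}\le1+\psi_t+2\psi_t^2\le1+\frac{\mathbb I\{t+1\in A_{t+1}\}}{8\Lambda}\,\mathbb E_{\rho_{A_t}}\min\{u(z_{t+1})+u(z_{t+1})^2,2\Lambda\}.$$

Let $\mathcal B_t$ be generated by the multiset of the first $t$ pairs together with the ordered later pairs. These $\sigma$-fields decrease with $t$. The variable $\psi_t$ is $\mathcal B_t$-measurable, and $w_{A_{t+1}}$ is $\mathcal B_{t+1}$-measurable. Given $\mathcal B_{t+1}$, pair $t+1$ is uniform in its multiset. Lemma 2(c) therefore gives

$$\mathbb E\Big[\frac1{1-\psi_t}\,\Big|\,\mathcal B_{t+1}\Big]\le\exp\Big\{\frac{w_{A_{t+1}}+5d}{8(t+1)}\Big\}.$$

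Conditioning successively on $\mathcal B_{k+1},\dots,\mathcal B_{2k}$ yields

$$\mathbb E\prod_{t=k}^{2k-1}\frac1{1-\psi_t}\exp\Big\{-\frac{w_{A_{t+1}}+5d}{8(t+1)}\Big\}\le1. \tag{15}$$

Applying Cauchy–Schwarz to (14) and (15), we obtain

$$\sum_{t=k}^{2k-1}U_t\ \trianglelefteq_{32\Lambda}\ 2\Lambda\sum_{t=k+1}^{2k}\frac{w_{A_t}+5d}t.$$

Put $e_t=d-w_{A_t}$ and $\bar e=\frac1k\sum_{t=k}^{2k-1}e_t$. By Lemma 2(a), $e_t\ge0$ and $e_k/(2k)\le d$. Thus

$$\sum_{t=k+1}^{2k}\frac{6d-e_t}t\le6d-\frac{\bar e}2+\frac{e_k}{2k}\le7d-\frac{\bar e}2.$$

Multiplying by $16=N/k$ gives

$$\frac Nk\sum_{t=k}^{2k-1}U_t+16\Lambda\bar e\ \trianglelefteq_{512\Lambda}\ 224\Lambda d.$$

We have $16\Lambda\bar e\ge\bar e/2\ge-\frac1{2k}\sum_{t=k}^{2k-1}w_{A_t}$. Given the samples, $A_t$ has the law of $A$ given $t$ under $Q$. Averaging over the bits with Jensen's inequality finishes the proof. ∎

### D. Contraction in one stage

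**Lemma 5.** If $18k\le n$, there is a number $c_k\in(0,7/8]$, depending only on $k$ and $K$, such that

$$\gamma(g^+)\ \trianglelefteq_{18B/k}\ c_k\,\gamma(g)+8\Lambda d/k.$$

*Proof:* We first bound $D(Q\|\pi)$. Let $\zeta=(u^*+u^{*2})/(4\Lambda)$ on $\mathcal I$, and $\zeta=\log2$ elsewhere. Let $a_i=Q(t\ge i)$, and put $\bar t=\sum_ia_i=(3k-1)/2$.

Each index $i\le t$ with $z_i\notin\mathcal I$ contributes $\log2$ to the relative entropy of $A$. Every other index $i\le t$ belongs to $A$ with probability $1/2$. The chain rule and Lemma 2(b) give

$$D(Q\|\pi)\le d+\sum_ia_i\zeta(z_i)-\tfrac12\mathbb E_Qw_A. \tag{16}$$

On $\mathcal I$ we have $|\zeta|\le|u^*|/2$, so $\zeta+\zeta^2/\Lambda-u^*/(4\Lambda)\le u^{*2}/(2\Lambda)$. Outside $\mathcal I$, the same expression is at most $1+|u^*|/8\le\frac58|u^*|$. In both cases it is at most $2\varphi(u^*)$, by (10). Since $|\zeta|\le\Lambda$, $a_i\in[0,1]$, and $2\bar t\le N/4$, inequality (9) gives

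$$\sum_ia_i\zeta(z_i)\ \trianglelefteq_\Lambda\ \frac{\bar t}{4\Lambda}Pu^*+\frac N4P\varphi(u^*). \tag{17}$$

Next let $\hat\xi_s=-\log\hat r_s$, so that $|\hat\xi_s|\le B$. By (11), $2\Psi(\hat\xi_s)\le\hat\xi_s-\hat\xi_s^2/(20B)$. Applying (9) to $-\hat\xi_s(z'_s)$ gives

$$2\sum_sP\Psi(\hat\xi_s)\ \trianglelefteq_{20B}\ \sum_s\hat\xi_s(z'_s). \tag{18}$$

The product of the $\hat r_s(z'_s)$ telescopes. By the variational inequality for relative entropy,

$$\sum_s\hat\xi_s(z'_s)=-\log\int\prod_sr_u(z'_s)\,d\pi\le\sum_s\mathbb E_Q\xi_u(z'_s)+D(Q\|\pi). \tag{19}$$

The distribution $Q$ does not depend on the samples $z'_s$. Hence (9), Jensen's inequality, and Lemma 3 give

$$\sum_s\mathbb E_Q\xi_u(z'_s)\ \trianglelefteq_{20B}\ NPu^*-\frac N4P\varphi(u^*)+N\,\mathbb E_QP[\mathbb I_{\mathcal I}\chi(u')]. \tag{20}$$

Add (16)–(20) and Lemma 4. The terms in $\varphi(u^*)$ cancel, and we obtain

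$$2\sum_sP\Psi(\hat\xi_s)\ \trianglelefteq_{553B}\ \Big(N+\frac{\bar t}{4\Lambda}\Big)Pu^*+225\Lambda d.$$

By the definition of $g^+$ and the convexity of $-\log$,

$$\gamma(g^+)\le\gamma(g)+\frac1N\sum_sP\Psi(\hat\xi_s)+\frac2n.$$

Now use $Pu^*=-\gamma(g)/4$, $2N=32k$, and $2/n\le1/(9k)$. The claim follows with $c_k=\frac78-\frac{\bar t}{32\Lambda N}$. ∎

### E. Combining the stages

Let $\gamma_M=\gamma(g_0)$, and let $\gamma_i$ be the value of $\gamma$ after the stage with index $i$. Since $e^{-\eta f}\le Kg_0$, we have $\gamma_M\le\log K$. The stage sizes satisfy

$$\sum_{i<M}\frac{(7/8)^i}{k_i}\le\frac{576}n\sum_{i\ge0}\Big(\frac{14}{15}\Big)^i=\frac{8640}n,\qquad\Big(\frac78\Big)^M\le\Big(\frac{15}{16}\Big)^M<\frac{288}n.$$

Multiply the relation of Lemma 5 for stage $i$ by $c_{k_0}\cdots c_{k_{i-1}}\le(7/8)^i$, and sum over $i$. The intermediate values cancel, leaving

$$\gamma(\hat g)\ \trianglelefteq_{CB/n}\ C\Lambda d/n.$$

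This also holds if $M=0$. The algorithm does not depend on $f$, so (3) and monotone convergence allow us to replace $Pf$ by $H^*$. Finally, $R_\ell(\hat{\mathrm h})\le-\eta^{-1}P\log\hat g+\kappa$, and therefore

$$\eta\big(R_\ell(\hat{\mathrm h})-H^*-\kappa\big)\ \trianglelefteq_{CB/n}\ C\Lambda d/n.$$

This implies (4) and (5). ∎

## Appendix C: Proof of Theorem 2

Both upper bounds follow from Theorem 1 and Proposition 1 with $\varepsilon=m/n$.

The lower bound uses Assouad's method. Take $\mathrm q_0,\mathrm q_1$ with $J_S(\mathrm q_0,\mathrm q_1)\le m/(16n)$. For $\epsilon>0$, choose $\mathbf c_0,\mathbf c_1\in\mathcal M$ with $\mathrm q_b^{\mathsf T}\mathbf c_b\le H(\mathrm q_b)+\epsilon$. Let $t=m-1$ and $\mathcal X=\{1,\dots,t\}$. Use the features $c_0(y)$ and $\mathbb I\{x=j\}(c_1(y)-c_0(y))$ for $j\le t$.

For $\boldsymbol\theta\in\{0,1\}^t$, let $x$ be uniform and $y\sim\mathrm q_{\theta_x}$. The function $c_{\theta_x}(y)$ belongs to $\mathcal F$, so

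$$H^*\le\frac1t\sum_jH(\mathrm q_{\theta_j})+\epsilon.$$

By (6), $1-\sum_y\sqrt{\mathrm q_0(y)\mathrm q_1(y)}\le T\le m/(8n)$. If two values of $\boldsymbol\theta$ differ only at $j$, the laws of the two samples have Hellinger affinity at least $1-m/(8t)\ge3/4$. Their pointwise minimum then has mass at least $\frac12(3/4)^2\ge1/4$.

Any prediction $\mathrm q$ at instance $j$ satisfies

$$\frac12\sum_{b=0,1}\Big(\sum_y\mathrm q_b(y)L(\mathrm q,y)-H(\mathrm q_b)\Big)\ge J_H(\mathrm q_0,\mathrm q_1),$$

and both summands are nonnegative. Averaging over $j$ and $\boldsymbol\theta$, every method has expected excess risk at least $J_H(\mathrm q_0,\mathrm q_1)/4-\epsilon$. Take the supremum over pairs and let $\epsilon\downarrow0$. By Proposition 1,

$$\mathcal E_\ell(m,n)\ge\frac14\,\omega\Big(\frac m{16n}\Big)\ge\frac1{576}\,\omega\Big(\frac mn\Big).\qquad∎$$

## Appendix D: Proof of Corollary 1

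For $1<\alpha<\infty$, the function $s\mapsto\exp\{(\beta/\alpha)s^{1/\beta}\}$ is concave on $[0,1]$, because its second derivative has the sign of $s^{1/\beta}-1$. The loss is therefore $(1/\alpha,0)$-mixable. Theorem 1 gives the upper bound for these losses and for log-loss. The lower bound follows from Theorem 2 and $\omega(\varepsilon)\ge\varepsilon\,\omega(1)/9$ for $\varepsilon\le1$.

In the other cases we estimate $\omega$, using the notation of (6), and apply Theorem 2. Vectors with two entries are padded with zeros.

For 0-1-loss, $H(\mathrm q)=1-\max_y\mathrm q(y)$. Hence $J_H\le\max_y\bar{\mathrm q}(y)|t(y)|\le\sqrt{2J_S}$. The pair $(\frac12\pm s,\frac12\mp s)$ has $J_H=s$ and $J_S\le3s^2$. Thus $\omega(\varepsilon)\asymp\sqrt\varepsilon$ on $(0,1]$.

For $\alpha<1$, we have $H=|\beta|(F^{1/\alpha}-1)$, where $F(\mathrm q)=\sum_y\mathrm q(y)^\alpha\in[1,K]$. The map $s\mapsto s^{1/\alpha}$ is convex, increasing, and Lipschitz on $[1,K]$, so $J_H$ is at most a constant multiple of $J_F$. Since $\frac12[(1+t)^\alpha+(1-t)^\alpha]\ge(1-t^2)^{\alpha/2}\ge1-t^2$,

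$$J_F\le\sum_y\bar{\mathrm q}(y)^\alpha t(y)^2\le\sum_y\big(\bar{\mathrm q}(y)t(y)^2\big)^\alpha\le K(2J_S)^\alpha.$$

Conversely, the pair $(1,0)$, $(1-2s,2s)$ has $J_S\le2s$ and $J_H\sim\frac{|\beta|}\alpha(1-2^{\alpha-1})s^\alpha$ as $s\downarrow0$. Thus $\omega(\varepsilon)\asymp\varepsilon^\alpha$ on $(0,1]$. ∎
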